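\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rmin}{\rho_{\min}}
\newcommand{\rmax}{\rho_{\max}}
\newcommand{\Om}{\Omega^{\circ}}

\title{Meta-Gradient Pseudo Labels Spread as Fronts:\\
The Small-Bandwidth Limit of a Gaussian-Feature Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which classifier is learned by the meta-gradient algorithm of \citet{zhang2021} in a nonparametric setting. There are two classes and a fixed finite set of labels. The unlabeled data follow any continuous positive density $\rho$ on a smooth compact domain in $\R^d$, possibly disconnected. The network has Gaussian features, one $\tanh$ unit and a trained output weight. We take the small-step limit and let the bandwidth $h$ tend to zero, with at least $h^{-d}\log^{d+2}(1/h)$ unlabeled examples. Starting from zero hidden weights, each label launches a front. At every fixed rescaled time, and away from ties, a point that has been reached receives the class of the nearest label under an explicit travel time. In particular, one label per cluster suffices for separated clusters of any smooth shape. The fronts tunnel through valleys: a valley of density $\delta$ between dense clusters causes a delay of order only $\sqrt{\log(1/\delta)}$. With a supervised warm start and a polynomially small confidence threshold, the limit becomes the nearest-neighbor rule for the metric $d\ell/\rho$, and the delay is of order $1/\delta$. Entropy minimization for Gaussian-kernel logistic regression has the same two limits.
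\end{abstract}

\section{Introduction}

Much of semi-supervised learning (SSL) trains a model by gradient descent on pseudo labels that the model helps to produce. The hope is that a few true labels will spread through the unlabeled data and stop at the class boundaries. The training problem is nonconvex, and many labelings of the data are self-consistent. The classifier that comes out is therefore decided by the training dynamics.

\citet{zhang2021} let the labeled data guide this process. Their algorithm differentiates the labeled loss through one gradient step and moves the pseudo labels along the resulting meta-gradient. They offer it as an alternative to generic regularizers, which build in an assumption about the geometry of the data. Their theorems show that the loss on the labeled training examples decreases and that its gradient becomes small. This leaves three questions open. What does the trained model predict away from the labeled examples? For which distributions do a few labels suffice? Does the guidance lead to a different classifier than a generic regularizer would?

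We answer these questions for binary classification with a Gaussian-feature network, in the limit of small steps and small bandwidth. The input density can be any continuous positive function on a smooth compact domain. The starting observation is that the meta-gradient passes through the output weight. Once the labeled examples are classified correctly, it tells every unlabeled example to become more confident. Together with kernel smoothing, this produces a reaction--diffusion system in which each label launches a front.

Theorem~\ref{thm:meta} identifies the arrival time of these fronts. It also proves that, over any fixed horizon of rescaled time, a point keeps the class that reaches it strictly first. The algorithm thus computes a density-sensitive nearest-neighbor rule, although it constructs no graph and estimates no density. It needs only one label per cluster when the clusters are separated (Corollary~\ref{cor:cluster}).

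The same formula exposes a form of confirmation bias. Exponentially weak predictions cross a valley of low density and are amplified on the far side. A polynomially small confidence threshold, used with a warm start, removes this effect. Finally, Theorem~\ref{thm:entropy} shows that entropy minimization has the same limits. In this regime the label-guided method implicitly relies on the cluster assumption, and it selects the same classifier as a regularizer that never sees a label.

\section{Related Work}

\paragraph{Meta-Learned Pseudo Labels.}
Labeled gradients are also used to choose pseudo labels by \citet{jackson2019} and \citet{pham2021}, and to weight them by \citet{wang2020}. The convergence theorems of \citet{zhang2021} and \citet{wang2020} concern training objectives and do not identify the decision regions.

\paragraph{Theory of Self-Training.}
\citet{wei2021} treat general distributions under an expansion condition. They analyze minimizers of an objective and do not show that gradient descent finds them. \citet{frei2022} analyze the dynamics, for linear classifiers on mixture models started from a sufficiently accurate pseudo labeler. We know of no earlier description of the decision regions that meta-gradient training or entropy minimization \citep{grandvalet2004} produces from finitely many labels on a general density.

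\paragraph{Density-Sensitive Methods.}
The value of the cluster assumption is established by \citet{rigollet2007} and \citet{singh2008} for procedures that estimate clusters explicitly. Density-based and geodesic distances are used by \citet{sajama2005}, \citet{bijral2011}, \citet{azizyan2013} and \citet{moscovich2017}. \citet{calder2022} obtain such distances as limits of eikonal equations on graphs. These methods are designed to compute a distance, whereas here it emerges from training. By contrast, Laplacian regularization degenerates in dimension at least two when the number of labels is fixed \citep{nadler2009}.

\paragraph{Front Propagation.}
The form of our travel time, and the fact that fronts can jump, come from the theory of KPP equations of \citet{freidlin1985} and \citet{evans1989}. \citet{perthame2005} treat a nonlocal model. Cutoffs and survival thresholds are studied by \citet{brunet1997} and \citet{mirrahimi2012}. We borrow relaxed limits from \citet{barles1987} and compactly supported subsolutions from \citet{aronson1978}. Our system has a solution of both signs, a non-monotone nonlinearity inside the integral, a random discrete medium and a global feedback through the labeled loss. It has no comparison principle, so we prove the required statements directly.

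\section{Main Results}

We are given distinct labeled points $x_1,\dots,x_n$ with labels $y_i\in\{\pm1\}$, where both labels occur. Write $S_\pm=\{x_i:y_i=\pm1\}$. We also have $N^u$ independent unlabeled examples with density $\rho$ on a set $\Omega\subset\R^d$, and $\mu$ denotes their empirical measure. The interior of $\Omega$ is $\Om$. Appendix~\ref{app:notation} lists the notation.

\subsection{The Meta-Gradient Flow}

Let $K(x,z)=\exp(-|x-z|^2/2h^2)$ and $Z=(2\pi h^2)^{d/2}$. The parameter is $\theta=(w,\gamma)$, where $w$ lies in the reproducing kernel Hilbert space of $K$ and $\gamma\in\R$. The logit, the predicted probability and the labeled loss are
\[
F(x)=\gamma\tanh w(x),\qquad q(x)=\frac1{1+e^{-F(x)}},\qquad
G=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_iF(x_i)}\big).
\]

Consider Algorithm~1 of \citet{zhang2021} with the squared consistency loss and the full labeled batch, as in their convergence analysis. Let $\alpha$ be the learning rate, $\beta$ the meta learning rate and $B^u$ the unlabeled batch size. The algorithm gives an unlabeled example $z$ the pseudo label $q(z)-\frac{2\alpha\beta}{B^u}\langle\nabla q(z),\nabla G\rangle$. Its gradient step on these pseudo labels is
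\begin{equation}\label{eq:step}
\theta\leftarrow\theta-\frac{\eta}{B^u}\sum_{z\in\text{batch}}\nabla q(z)\langle\nabla q(z),\nabla G\rangle,
\qquad \eta=\frac{4\alpha^2\beta}{B^u}.
\end{equation}
We study the limit $\eta\to0$, in which one step takes time $\eta/16$. Put
\[
\omega(z)=\sech^4\frac{F(z)}2,\qquad
r_i=\frac1{n(1+e^{y_iF(x_i)})},\qquad
\Lambda=\sum_i r_iy_i\tanh w(x_i).
\]
The limit is the flow
\begin{equation}\label{eq:flow}
\dot w(x)=\gamma\int K(x,z)\,\omega(z)\sech^2w(z)\,u(z)\,\mu(dz),\qquad
\dot\gamma=\int\omega(z)\tanh w(z)\,u(z)\,\mu(dz),
\end{equation}
where $u(z)=-\langle\nabla F(z),\nabla G\rangle$ equals
\begin{equation}\label{eq:u}
u(z)=\Lambda\tanh w(z)+\gamma^2\sech^2w(z)\sum_i r_iy_i\sech^2w(x_i)\,K(z,x_i).
\end{equation}
The second term of \eqref{eq:u} is concentrated near the labeled points. The first term sharpens the prediction everywhere when $\Lambda>0$. We measure time by the observable \emph{clock}
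\begin{equation}\label{eq:clock}
\tau(t)=hZ\int_0^t\gamma\Lambda\,dt'.
\end{equation}

\subsection{Two Training Protocols}

The \emph{plain protocol} is the flow \eqref{eq:flow} started from $w=0$ and $\gamma=1$.

The \emph{thresholded protocol} ignores unlabeled examples whose prediction is very close to $1/2$. It is a weak form of the confidence mask of \citet{sohn2020}. Fix $\kappa\ge d+4$ and set $b=h^\kappa$. Fix a Lipschitz function $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,1/2]$ and equals one on $[1,\infty)$. We multiply $\omega(z)$ by $\chi(|F(z)|/b)$. Since every example would be masked at $w=0$, we start from $w=\sum_iy_iK(\cdot,x_i)$ and $\gamma=1$. This is one supervised gradient step, of size $2n$, from the plain initialization.

\subsection{Travel Times}

For $a>0$ and $v\ge0$ define
\[
g(a,v)=\min_{p\ge0}\big(ae^{p^2/2}-pv\big).
\]
This will be the exponential growth rate of a weak prediction, as seen by an observer who moves at speed $v$ through data of density $a$. It is nonnegative exactly when $v\le\sqrt e\,a$.

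A \emph{path} of duration $D$ is a Lipschitz map $\xi:[0,D]\to\Omega$. Its \emph{gain rate} is $g_\xi=g(\rho(\xi),|\xi'|)$. We call the path \emph{admissible} if
\begin{align}
\int_\tau^Dg_\xi&\ge0\quad\text{for every }\tau\in[0,D] &&\text{(plain protocol)},\label{eq:adm}\\
g_\xi&\ge0\quad\text{almost everywhere} &&\text{(thresholded protocol)}.\label{eq:adm2}
\end{align}
Under \eqref{eq:adm}, a prediction may fade on the way, provided that it recovers before the end. The \emph{travel time} $T(x',x)\in[0,\infty]$ is the infimum of the durations of admissible paths from $x'$ to $x$. For the thresholded protocol it is
\begin{equation}\label{eq:fermat}
T(x',x)=\frac1{\sqrt e}\,\inf\int\frac{d\ell}{\rho},
\end{equation}
where the infimum is over curves in $\Omega$ from $x'$ to $x$ and $d\ell$ is arc length. In either protocol, set $T_\pm(x)=\min_{x_i\in S_\pm}T(x_i,x)$.

\subsection{Convergence Analysis}

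The dimension, the density and the labeled set stay fixed as $h\to0$. The proofs are in Appendix~\ref{app:proofs}.

\begin{thm}\label{thm:meta}
Assume that
\begin{enumerate}[label=(\roman*)]
\item $\Omega$ is the closure of a bounded open set with $C^2$ boundary, $\rho$ is continuous and positive on $\Omega$, and the labeled points lie in $\Om$;
\item $N^u\ge h^{-d}\log^{d+2}(1/h)$.
\end{enumerate}
Fix either protocol, its travel time, and a horizon $\bar\tau<\infty$. Let $\mathcal K_+,\mathcal K_-,\mathcal K_0$ be compact sets of pairs $(\tau,x)\in(0,\bar\tau)\times\Om$ such that
\[
T_\pm(x)<\min\{\tau,T_\mp(x)\}\ \text{ on }\mathcal K_\pm,\qquad
\tau<\min\{T_+(x),T_-(x)\}\ \text{ on }\mathcal K_0 .
\]
Then the following holds with probability tending to one as $h\to0$. The clock \eqref{eq:clock} increases strictly until it reaches $\bar\tau$, and up to that moment $\int G\,dt=O(h^{-2d-1})$. The logit at clock time $\tau$ satisfies
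\begin{equation}\label{eq:main}
F(\tau,x)\ge\tfrac13\ \text{ on }\mathcal K_+,\qquad
F(\tau,x)\le-\tfrac13\ \text{ on }\mathcal K_-,\qquad
|F(\tau,x)|\le h\ \text{ on }\mathcal K_0 .
\end{equation}
\end{thm}

For comparison, take kernel logistic regression, $F=w$. Add to $G$ the average entropy of the predictions on the unlabeled data, with a fixed weight $\lambda>0$. The gradient flow of this objective is
\begin{equation}\label{eq:entropy}
\dot w(x)=\sum_ir_iy_iK(x,x_i)+\frac\lambda4\int K(x,z)\,w(z)\sech^2\frac{w(z)}2\,\mu(dz).
\end{equation}
Its plain and thresholded versions use the same initial values of $w$ as above. The thresholded version multiplies the integrand by $\chi(|w(z)|/b)$.

\begin{thm}\label{thm:entropy}
Under the assumptions of Theorem~\ref{thm:meta}, each version of \eqref{eq:entropy}, with the clock $\tau=\lambda hZt/4$, satisfies \eqref{eq:main} for the corresponding travel time with probability tending to one.
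\end{thm}

\paragraph{Remarks.}
(i) Up to logarithmic factors, the unlabeled sample size is the number of points needed to cover $\Omega$ at scale $h$. The labeled inputs need not belong to the unlabeled set.
(ii) For fixed $h$ and a fixed sample, the flow is a locally Lipschitz ordinary differential equation in finite dimension. With independent uniform mini-batches, the iterates \eqref{eq:step} converge to it in probability on bounded time intervals as $\eta\to0$ \citep{kushner2003}. The signs in \eqref{eq:main} therefore also hold for the discrete algorithm with small enough $\eta$. We give no explicit bound on $\eta$.
(iii) The bound on $\int G\,dt$ means that the flow needs only polynomial time if the meta learning rate is divided by the current labeled loss.
(iv) The theorems say nothing about points where $T_+=T_-\le\tau$, about random initialization, or about the limit $t\to\infty$ at fixed $h$.

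\section{Consequences}

This section applies to both flows, under the assumptions of Theorem~\ref{thm:meta}. Let $\rmin$ and $\rmax$ be the extreme values of $\rho$ on $\Omega$, and let $d_\Omega$ be the shortest-path distance in $\Omega$.

\subsection{Bounds on the Travel Time}

Since \eqref{eq:adm2} implies \eqref{eq:adm}, the plain travel time is at most \eqref{eq:fermat}. For lower bounds, use $\int_0^Dg_\xi\ge0$ and insert either $p=1$ or $p=\sqrt{2\log(\rmax/\rho)}$ in the definition of $g$. In both protocols this gives
\begin{equation}\label{eq:lower}
T(x',x)\ge\frac{d_\Omega(x',x)}{\sqrt e\,\rmax},\qquad
T(x',x)\ge\frac1{\rmax}\inf\int\sqrt{2\log(\rmax/\rho)}\;d\ell .
\end{equation}
For a uniform density, both travel times therefore equal $d_\Omega/(\sqrt e\rho)$. The limit classifier is then exactly the geodesic nearest-neighbor rule.

\subsection{One Label per Cluster}

\begin{cor}\label{cor:cluster}
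(a) Suppose that the true class is constant on each connected component of $\Omega$, that the labels are correct, and that each component contains a labeled point. For every sufficiently large fixed $\tau$, the test error tends to zero in probability.

(b) Let $C_1,\dots,C_n\subset\Om$ be compact clusters with $x_i\in C_i$. Suppose that every point of $C_i$ is joined to $x_i$ by a curve in $\Omega$ of length at most $\ell$ on which $\rho\ge\rho_0$. Suppose also that every curve in $\Omega$ between clusters with different labels has length at least $W$ inside $\{\rho\le\delta\}$, where $\delta<\rmax$. Assume
\[
\frac\ell{\rho_0}<\frac{W\sqrt{2e\log(\rmax/\delta)}}{\rmax}\quad\text{(plain)},\qquad\qquad
\frac\ell{\rho_0}<\frac W\delta\quad\text{(thresholded)}.
\]
Then, for each fixed $\tau>\ell/(\sqrt e\rho_0)$, every point of every $C_i$ is assigned the class $y_i$ with probability tending to one.
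\end{cor}

\begin{proof}
In (a), the travel time of the correct class is bounded and that of the wrong class is infinite. Apply \eqref{eq:main} on compact subsets of $\Om$ whose probability is arbitrarily close to one. In (b), the correct class arrives by time $\ell/(\sqrt e\rho_0)$. The wrong class arrives strictly later, by \eqref{eq:lower} or \eqref{eq:fermat}.
\end{proof}

Part (a) covers two moons, interlocking spirals and XOR arrangements, whenever their supports are smooth and disjoint. The number of labels does not depend on their shapes or on the target error.

\subsection{The Role of Each Component}

\paragraph{The Threshold.}
The factor $\sqrt{\log(\rmax/\delta)}$ in Corollary~\ref{cor:cluster} has the right order. Suppose that $x'$ is joined to $x$ by a curve of length $\ell'$ on which $\rho\ge\delta$. Put $v=\rho(x)$ and $p_0=1+\sqrt{2\log(v/\delta)}$. For $p\ge p_0$ we have $\delta e^{p^2/2}\ge pv$, so $g(\delta,v)\ge-p_0v$. Follow the curve at speed $v$, and then wait at $x$ for time $p_0\ell'/v$. This path satisfies \eqref{eq:adm}, and so in the plain protocol
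\begin{equation}\label{eq:tunnel}
T(x',x)\le\frac{\ell'}{\rho(x)}\Big(2+\sqrt{2\log(\rho(x)/\delta)}\Big).
\end{equation}
If $x'$ carries the wrong class for $x$, and \eqref{eq:tunnel} is below the first bound in \eqref{eq:lower} for every label of the right class, then $x$ is misclassified.

Consider clusters of length $\ell$ and comparable density, separated by a valley of width $W\ll\ell$. For unfavorable label positions, the plain protocol needs the relative density of the valley to be $\exp(-\Theta(\ell^2/W^2))$. With a threshold, a relative density of order $W/\ell$ suffices.

\paragraph{The Output Weight.}
Suppose that $\gamma=1$ is not a trainable parameter. Then the first term of \eqref{eq:u} disappears. Since $\sum_ir_i\le G$ and
\begin{equation}\label{eq:KK}
K(x,z)K(z,x_i)\le e^{-|x-x_i|^2/4h^2},
\end{equation}
the plain meta-gradient flow satisfies $|F(x)|\le e^{-\dist(x,S_+\cup S_-)^2/4h^2}\int G\,dt$. Within the budget of Theorem~\ref{thm:meta}, no point at a fixed distance from the labels becomes confident. Training this one extra parameter is what creates the fronts.

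\section{Conclusion}

For a Gaussian-feature network with small steps and small bandwidth, meta-gradient training computes a nearest-neighbor rule for a travel time determined by the unlabeled density. The labels start the fronts and set the pace of the clock, and the limiting decision regions are those of entropy minimization. The travel time shows when one label per cluster suffices, when a wrong label crosses a valley, and how a confidence threshold delays the crossing. Trained feature maps, softmax outputs with more than two classes, and the behavior beyond a fixed horizon remain open.

\appendix

\section{Table of Notations}\label{app:notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$\Omega,\ \rho,\ \mu$ & Support, density and empirical measure of the unlabeled data\\
$S_\pm$ & Labeled inputs of each class\\
$K,\ k=K/Z$ & Gaussian kernel of bandwidth $h$, and its normalized version\\
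$w,\ \gamma,\ F$ & Hidden pre-activation, output weight and logit\\
$b$ & Confidence threshold, with $b=0$ in the plain protocol\\
$t,\ \tau,\ \bar\tau$ & Flow time, clock time and horizon\\
$g_\xi,\ T_\pm$ & Gain rate of a path, and arrival time of each class\\
$P_\pm,\ Q_\pm$ & Contribution of each class to $w$, and its source term\\
$s^+,\ s^-$ & Positive and negative parts of $s$\\
$B(x,r)$ & Closed Euclidean ball\\
$L$ & The exponent $d+2$\\
$c,\ C$ & Positive constants independent of $h$, which may change between uses\\
\bottomrule
\end{tabular}
\end{center}

\section{Convergence Analysis of the Training Flows}\label{app:proofs}

We first prove two elementary lemmas. We then analyze a general system and check that both flows are instances of it.

\subsection{Lemmas on Sampling and Gaussian Mixtures}

Partition $\R^d$ into \emph{grid cubes} of side $h/\log(1/h)$, and extend $\rho$ by zero. Consider the event
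\begin{equation}\label{eq:good}
\Big|\mu(I)-\int_I\rho\Big|\le|I|\log^{-1/4}(1/h)\qquad\text{for every grid cube }I.
\end{equation}
Since $N^u|I|\ge\log^2(1/h)$, Bernstein's inequality bounds the failure probability for one cube by $2\exp(-c\log^{3/2}(1/h))$. Polynomially many cubes meet $\Omega$, so \eqref{eq:good} has probability tending to one.

From now on, fix any sequence $h\to0$ and any samples satisfying \eqref{eq:good}. The rest of the argument is deterministic. Inequalities are asserted for all sufficiently small $h$ in the sequence.

\begin{lemma}\label{lem:sample}
Let $\mathsf n$ be a standard Gaussian vector, and let $f\ge0$ be continuous with at most exponential growth. If $z_h\to z\in\Omega$ and $\zeta_h\to\zeta$, then
\[
\limsup_{h\to0}\int k(z_h,z')\,f\Big(\zeta_h+\frac{z'-z_h}h\Big)\,\mu(dz')\le\rho(z)\,\E f(\zeta+\mathsf n).
\]
If $z\in\Om$, the integral converges to the right side. Moreover, $\int k(x,z)e^{|x-z|/h}\mu(dz)\le C$ for all $x$, and every ball of radius $h/2$ inside $\Omega$ has $\mu$-measure at least $ch^d$.
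\end{lemma}

\begin{proof}
Rescale space by $1/h$ around $z_h$ and multiply $\mu$ by $h^{-d}$. The grid cubes now have side tending to zero. By \eqref{eq:good}, the ratio of mass to volume is at most $\rmax+1$ on every cube. On bounded sets this ratio is at most $\rho(z)+o(1)$, and it equals $\rho(z)+o(1)$ when $z\in\Om$. On every cube inside $\Omega$ it is at least $\rmin/2$. The claims follow from Riemann sums and the Gaussian decay of the kernel.
\end{proof}

A \emph{mixture} is a function $P(x)=\int K(x,z)\,\nu(dz)$ with $\nu\ge0$, and its \emph{mass} is $\nu(\R^d)$. The next lemma is a form of the gradient estimate of \citet{hamilton1993}. It will replace the missing comparison principle.

\begin{lemma}\label{lem:mix}
Let $P$ be a nonzero mixture of mass at most $h^{-C}$, and fix $R$. The following hold uniformly in $P$ and $y$.
\begin{enumerate}[label=(\alph*)]
\item If $P(y)\le h^{L+1}$, then $P=o(h^L)$ on $B(y,Rh)$.
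\item If $P(y)\ge h^{L+1}$, then $P=(1+o(1))P(y)$ on the grid cube containing $y$.
\item $P\ge e^{-1/2}P(y)$ on some ball of radius $h/2$ inside $B(y,h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\E_x$ denote expectation over $z$ under the probability measure $K(x,z)\nu(dz)/P(x)$. Put $V(x)=\sqrt{2\log(2h^{-C}/P(x))}$. We have $h\nabla\log P(x)=\E_x(z-x)/h$. By Jensen's inequality,
\[
|h\nabla\log P(x)|^2\le\E_x\frac{|z-x|^2}{h^2}\le2\log\E_xe^{|z-x|^2/2h^2}=2\log\frac{\nu(\R^d)}{P(x)}\le V(x)^2 .
\]
Hence $V$ is $(1/h)$-Lipschitz. Let $V_1=\Theta(\sqrt{\log(1/h)})$ be the value of $V$ that corresponds to $P=h^{L+1}$.

In case (a), $V\ge V_1-R$ on the ball, so $P\le h^{L+1}e^{RV_1}=o(h^L)$ there. In case (b), $\log P$ varies on the cube by $O(V_1/\log(1/h))=o(1)$. For (c), put $p=h\nabla\log P(y)$. Jensen's inequality gives $P(y+h\zeta)\ge P(y)e^{p\cdot\zeta-|\zeta|^2/2}$. The set $\{|\zeta|\le1,\ p\cdot\zeta\ge0\}$ contains a ball of radius $1/2$.
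\end{proof}

\subsection{Lemmas on Front Propagation}

Consider continuous functions on $[0,\bar\tau]\times\R^d$ satisfying $w=P_+-P_-$ and
\begin{equation}\label{eq:system}
P_\pm(\tau,x)=Q_\pm(\tau,x)+\frac1h\int_0^\tau\!\!\int k(x,z)\,s^\pm(\tau',z)\,\mu(dz)\,d\tau' .
\end{equation}
Put $m_0(a)=\sech^8(2a)$. We make the following hypotheses.
\begin{enumerate}[label=(H\arabic*)]
\item A function $\gamma:[0,\bar\tau]\to[1/2,h^{-L}]$ satisfies $\gamma(\tau)\ge\gamma(\tau')/2$ whenever $\tau\ge\tau'$.
\item We have $s=mw$ with $0\le m\le1$ and $|s|\le1/\gamma$. Also $m\ge m_0(\gamma|w|)$ wherever $\gamma|w|\ge2b$. In the thresholded protocol, $m=0$ wherever $\gamma|w|\le b/2$.
\item The functions $Q_\pm(\tau,\cdot)$ are mixtures of mass at most $h^{-C}$. They are nondecreasing in $\tau$, and $Q_\pm(\tau,x)\le h^{-C}e^{-\dist(x,S_\pm)^2/4h^2}$. There is $\tau_0\le h$ such that $Q_{y_i}(\tau_0,\cdot)\ge h^L$ on $B(x_i,Rh)$, for each $i$ and each fixed $R$.
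\end{enumerate}
Then $P_\pm$ are mixtures of polynomially bounded mass and are nondecreasing in $\tau$. Furthermore,
\begin{equation}\label{eq:sbounds}
s^\pm\le P_\pm,\qquad s^+\ge m_0(\gamma P_+)\,(P_+-P_--4b).
\end{equation}
The second inequality is trivial if $w\le4b$. Otherwise $2b\le\gamma w\le\gamma P_+$, and (H2) applies. The system is symmetric under exchanging the two signs.

The function $g$ is continuous, nonincreasing in $v$, and homogeneous of degree one in $(a,v)$. It satisfies $g(a,0)=a$ and $g(a+a',v)\ge g(a,v)+a'$ for $a'\ge0$. The \emph{deficit} of a path of duration $D$ is $\max_\tau(-\int_\tau^Dg_\xi)$. A path with deficit $\delta$ satisfies \eqref{eq:adm} after we append a wait of duration $\delta/\rmin$ at its endpoint.

We use two standard facts about domains with $C^2$ boundary, valid for every $\eps>0$. First, two sufficiently close points of $\Omega$ are joined in $\Omega$ by a curve of length at most $1+\eps$ times their distance. Second, there is a $(1+\eps)$-Lipschitz map $\Phi:\Omega\to\Om$ that fixes any given finite subset of $\Om$ and satisfies $\rho\circ\Phi\ge\rho/(1+\eps)$. A short flow along an inward vector field gives such a map.

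Set $P_\pm=0$ at negative times, and define for $x\in\Omega$
\[
\varphi_\pm(\tau,x)=\limsup_{h\to0,\ (\tau',x')\to(\tau,x),\ x'\in\Omega}h\log P_\pm(\tau',x')\in[-\infty,0].
\]
These functions are upper semicontinuous.

\begin{lemma}[No early arrival]\label{lem:upper}
Suppose that $\varphi_\pm(\tau,x)=-\delta>-\infty$. For every $\eps>0$, there is a path from $S_\pm$ to $x$ with duration at most $\tau+\eps$ and deficit at most $\delta+\eps$. In the thresholded protocol, the path can be chosen to satisfy \eqref{eq:adm2}.

Consequently, in either protocol, if $\tau<T_\pm(x)$, then $P_\pm\le e^{-c/h}$ on a neighborhood of $x$ in $\Omega$ up to time $\tau$.
\end{lemma}

\begin{proof}
We drop the sign. Fix a small $r\in(0,1)$ and set
\begin{gather*}
\bar\rho(z)=r+\max_{\Omega\cap B(z,r)}\rho,\qquad \delta_1=\delta+(\rmax+1)\bar\tau,\\
p_*=\frac{\sqrt d\,(\delta_1+3)}r,\qquad \Delta=\frac{e^{-p_*^2/2}}{\rmax+1}.
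\end{gather*}

\emph{Step 1: one step backward.} Suppose that $\dist(z,S)>2r$ and $\varphi(\tau_1,z)\ge-\delta_1$. We claim that
\begin{equation}\label{eq:back}
\varphi(\tau_1,z)\le\max_{y\in\Omega\cap B(z,r)}\Big[\varphi(\tau_1-\Delta,y)+g\big(\Delta\bar\rho(z),|z-y|\big)\Big].
\end{equation}
If not, choose $M<\varphi(\tau_1,z)$ larger than both the right side and $-\delta_1-1$. For $p\in\R^d$ define
\[
l_p(\tau',y)=M+p\cdot(y-z)+(\tau'-\tau_1)\bar\rho(z)e^{|p|^2/2}.
\]
By the definition of $g$, each $y\in\Omega\cap B(z,r)$ has a vector $p$ with $l_p(\tau_1-\Delta,y)>\varphi(\tau_1-\Delta,y)$. By compactness, finitely many such vectors suffice for the function $U=\sum_pe^{l_p/h}$ to satisfy $P\le U/2$ on $\Omega\cap B(z,r)$ at time $\tau_1-\Delta$.

Include in the sum the $2d$ vectors of length $p_*$ along the coordinate axes. At any point outside $B(z,r)$ and any time after $\tau_1-\Delta$, one of them gives $l_p\ge M+p_*r/\sqrt d-1\ge1$. Hence $P\le U$ there.

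On $\Omega\cap B(z,r)$, Lemma~\ref{lem:sample} gives $\int k(y,z')U(\tau',z')\mu(dz')\le h\,\partial_\tau U(\tau',y)$. By (H3), $Q\le e^{-c/h^2}\le U(\tau_1-\Delta,\cdot)/4$ on this set. As long as $P\le U$ on $\Omega$, \eqref{eq:system} and \eqref{eq:sbounds} therefore give, for $y$ in this set,
\[
P(\tau',y)\le P(\tau_1-\Delta,y)+Q(\tau',y)+U(\tau',y)-U(\tau_1-\Delta,y)<U(\tau',y).
\]
So $P$ never reaches $U$. Since $l_p(\tau_1,z)=M$ for every $p$, we obtain $\varphi(\tau_1,z)\le M$, a contradiction.

\emph{Step 2: a chain of points.} Start at $z_0=x$ and apply \eqref{eq:back} repeatedly. Let $z_j$ be the maximizer at time $\tau-j\Delta$, and put $g_j=g(\Delta\bar\rho(z_{j-1}),|z_j-z_{j-1}|)$. Since $g_j\le\Delta(\rmax+1)$, the values $\varphi(\tau-j\Delta,z_j)$ are finite, and they are at least $-\delta_1$ while $j\Delta\le\tau$. Because $\varphi=-\infty$ at negative times, the chain must reach a point $z_J$ within $2r$ of $S$, with $J\Delta\le\tau$. Telescoping and $\varphi\le0$ give
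\begin{equation}\label{eq:partial}
g_1+\dots+g_j\ge-\delta\qquad(0\le j\le J).
\end{equation}

\emph{Step 3: a path.} Fix $\eps'>0$. If $r$ is small, $z_j$ is joined to $z_{j-1}$ by a curve in $\Omega$ of length at most $(1+\eps')|z_j-z_{j-1}|$, on which $\rho\ge\bar\rho(z_{j-1})/(1+\eps')$. Traverse it at constant speed in time $(1+\eps')^2\Delta$. By homogeneity, the gain rate on this piece is everywhere at least $g_j/((1+\eps')\Delta)$. By \eqref{eq:partial}, the resulting path from $z_J$ to $x$ has deficit at most $(1+\eps')\delta$.

Prepend the segment from $S$ to $z_J$, traversed at speed $\rmin$. It lies in $\Omega$ for small $r$, and its gain rate is nonnegative. The total duration is at most $(1+\eps')^2\tau+2r/\rmin$. Taking $\eps'$ and then $r$ small proves the first claim.

\emph{Step 4: the threshold.} In the thresholded protocol, $\varphi$ takes only the values $0$ and $-\infty$. On $S$ it equals $0$ at nonnegative times, by (H3). Suppose that $z\notin S$ and $\varphi(\tau_1,z)<0$. By monotonicity in time, $P$ is exponentially small near $z$ until slightly after $\tau_1$. By (H2), the corresponding part of $s$ vanishes there.Equation \eqref{eq:system} then gives $P\le e^{-c/h^2}$ on a smaller neighborhood, so $\varphi(\tau_1,z)=-\infty$. Thus $\varphi=0$ along the chain, every $g_j$ is nonnegative, and the path satisfies \eqref{eq:adm2}.

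Finally, in either protocol $\varphi(\tau,x)=0$ implies $T_\pm(x)\le\tau$. The last claim follows from this and the monotonicity of $P$.
\end{proof}

\begin{lemma}[Timely arrival]\label{lem:lower}
Let $x\in\Om$ and $T_+(x)<\tau_1<\min\{T_-(x),\bar\tau\}$. For every $\delta>0$ there is $r>0$ such that, on $B(x,r)$,
\[
P_+(\tau_1,\cdot)\ge\tfrac12e^{-\delta/h}\quad\text{(plain)},\qquad
P_+(\tau_1,\cdot)\ge\tfrac12h^{L+1}\quad\text{(thresholded)}.
\]
\end{lemma}

\begin{proof}
We may shrink $\delta$ so that $\tau_1+\delta/\rmin<T_-(x)$.

\emph{Step 1: a path with slack.} Take an admissible path $\xi_0$ from some $x_i\in S_+$ to $x$, of duration $\tau_1/\sigma$ with $\sigma>1$. Choose $\eps$ with $(1+\eps)^2<\sigma$, and put $\xi(\tau)=\Phi(\xi_0(\tau/\sigma))$, where $\Phi$ fixes both endpoints. Then $\xi$ lies in $\Om$, and
\[
g_\xi(\tau)\ge\frac{1+\eps}\sigma\Big[g_{\xi_0}(\tau/\sigma)+\Big(\frac\sigma{(1+\eps)^2}-1\Big)\rmin\Big].
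\]
So there is $\eps_1>0$ such that $\int_\tau^{\tau_1}(g_\xi-2\eps_1)\ge0$ for all $\tau$ in the plain protocol, and $g_\xi\ge2\eps_1$ in the thresholded protocol.

\emph{Step 2: an amplitude that the other class cannot match.} In the plain protocol put
\[
a(\tau)=-\delta-\int_\tau^{\tau_1}(g_\xi-2\eps_1),\qquad A(\tau)=e^{a(\tau)/h}.
\]
We claim that $\varphi_-(\tau,\xi(\tau))<a(\tau)$ for all $\tau\in[0,\tau_1]$. Otherwise, for each $\eps'>0$, Lemma~\ref{lem:upper} gives a path from $S_-$ to $\xi(\tau)$ with duration at most $\tau+\eps'$ and deficit at most $\delta+\int_\tau^{\tau_1}g_\xi+\eps'$. Continue it along $\xi$. The result reaches $x$ by time $\tau_1+\eps'$ with deficit at most $\delta+\eps'$. Hence $T_-(x)\le\tau_1+\delta/\rmin$, which is false.

In the thresholded protocol put $A(\tau)=h^{L+1}$. The same concatenation shows that $\varphi_-(\tau,\xi(\tau))=-\infty$. Recall that $b\le h^{L+2}$.

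In both protocols, $A\le h^{L+1}$. By compactness,
\begin{equation}\label{eq:tube}
P_-(\tau,z)+4b=o(A(\tau))
\end{equation}
uniformly for $\tau\in[0,\tau_1]$ and $z$ within a fixed distance of $\xi(\tau)$.

For $y\in B(x,r)$, replace $\xi(\tau)$ by $\xi(\tau)+(\tau/\tau_1)(y-x)$ and keep $A$ unchanged. If $r$ is small, these paths stay in a compact subset of $\Om$, and \eqref{eq:tube} holds in a fixed neighborhood of them. Their speeds are uniformly bounded. The rate $\varrho=hA'/A$ satisfies $|\varrho|\le C_1$ and $\varrho\le g_\xi-\eps_1$. The remaining estimates are uniform in $y$.

\emph{Step 3: a subsolution.} For small constants $\epsilon>0$ and $\vartheta\in(0,1/2)$, define
\[
E(\zeta)=e^{-\epsilon|\zeta|^2/2},\qquad
U(\tau,z)=A(\tau)\,(E(\zeta)-\vartheta)^+,\qquad \zeta=\frac{z-\xi(\tau)}h .
\]
Write $p=\epsilon|\zeta|$ and $\rho=\rho(\xi(\tau))$. Where $E>\vartheta$, for almost every $\tau$,
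\[
h\,\partial_\tau U\le A\big[\varrho(E-\vartheta)+p|\xi'|E\big].
\]
A Gaussian integral gives $\E E(\zeta+\mathsf n)=(1+\epsilon)^{-d/2}e^{p^2/2(1+\epsilon)}E(\zeta)$. Therefore
\[
\rho\,\E\big(E(\zeta+\mathsf n)-\vartheta\big)^+-\frac{h\,\partial_\tau U}A\ge\Psi(p)E(\zeta)-(\rmax+C_1)\vartheta,
\]
where $\Psi(p)=\rho(1+\epsilon)^{-d/2}e^{p^2/2(1+\epsilon)}-p|\xi'|-\varrho$.

The minimum of $\Psi$ is $g(\rho(1+\epsilon)^{-d/2},\sqrt{1+\epsilon}\,|\xi'|)-\varrho$. Fix $\epsilon$ so small that this is at least $\eps_1/2$. There is $p_1$ such that $\Psi(p)\ge\rmax+C_1+1$ for $p\ge p_1$. Choose $\vartheta$ so small that $(\eps_1/2)e^{-p_1^2/2\epsilon}\ge(\rmax+C_1+1)\vartheta$. Treating $p\le p_1$ and $p\ge p_1$ separately, we find that wherever $U>0$,
\begin{equation}\label{eq:sub}
h\,\partial_\tau U\le A\Big[\rho\,\E\big(E(\zeta+\mathsf n)-\vartheta\big)^+-\vartheta\Big].
\end{equation}

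\emph{Step 4: comparison.} The function $U(\tau,\cdot)$ is supported within $O(h)$ of $\xi(\tau)$. By (H3), $P_+>U$ everywhere at time $\tau_0$. Suppose that they first touch at $(\tau_*,z_*)$, with $\tau_*\le\tau_1$. Since $P_+>0$, we have $U(\tau_*,z_*)>0$.

For $\tau$ just before $\tau_*$, we have $P_+(\tau,z_*)\le h^{L+1}$. Lemma~\ref{lem:mix}(a) gives $\gamma P_+=o(1)$ on the support of $U(\tau,\cdot)$. By \eqref{eq:sbounds} and \eqref{eq:tube}, $s^+\ge U-o(A)$ on that support, and trivially also outside it. Lemma~\ref{lem:sample} and \eqref{eq:sub} now give, for almost every such $\tau$,
\[
\int k(z_*,z)s^+(\tau,z)\,\mu(dz)\ge h\,\partial_\tau U(\tau,z_*)+\vartheta A/2 .
\]
As $Q_+$ is nondecreasing, $(P_+-U)(\cdot,z_*)$ is increasing just before $\tau_*$. This contradicts the choice of $\tau_*$. Hence $P_+(\tau_1,y)\ge(1-\vartheta)A(\tau_1)$, as required.
\end{proof}

\begin{lemma}[The first class to arrive stays]\label{lem:stay}
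Let $x\in\Om$ and $T_+(x)<\tau_2<\min\{T_-(x),\bar\tau\}$. On some neighborhood of $x$,
\[
\gamma w\ge1\ \text{ for }\tau\in[\tau_2,\bar\tau],\qquad
P_-\le e^{-c/h}\ \text{ for }\tau\in[0,\bar\tau].
\]
\end{lemma}

\begin{proof}
Choose $\tau_1\in(T_+(x),\tau_2)$. By Lemma~\ref{lem:upper}, there are $\delta_2,r>0$ such that $P_-\le e^{-\delta_2/h}$ on $[0,\tau_2]\times B(x,2r)$. We may assume that $B(x,2r)\subset\Om\setminus S_-$. Apply Lemma~\ref{lem:lower} with a small $\delta<\delta_2$, to be fixed below, and shrink $r$ accordingly. For $y\in B(x,r)$ and $\tau\in[\tau_1,\tau_2]$, we then have $P_-+4b=o(P_+(\tau,y))$ on $B(y,h)$.

\emph{Step 1: the prediction becomes strong.} We claim that for every constant $H\ge4$,
\begin{equation}\label{eq:height}
w(\tau_2,\cdot)\ge H/\gamma_2\ \text{ on }B(x,r),\qquad\text{where }\gamma_2=\gamma(\tau_2).
\end{equation}
Since $P_-$ is exponentially small, it suffices to rule out $\gamma_2P_+(\tau_2,y)<2H$. If that inequality holds, (H1) gives $\gamma(\tau)P_+(\tau,y)<4H$ for all $\tau\le\tau_2$.

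While $P_+(\tau,y)\le h^{L+1}$, parts (a) and (c) of Lemma~\ref{lem:mix} and \eqref{eq:sbounds} give $s^+\ge P_+(\tau,y)/2$ on a ball of radius $h/2$ inside $B(y,h)$. So $\log P_+(\cdot,y)$ increases at rate at least $c_0/h$, where $c_0$ depends only on $d$ and $\rmin$. This phase lasts at most $\delta/c_0+o(1)$. Fix $\delta$ so that $\delta/c_0<(\tau_2-\tau_1)/2$.

Afterwards, Lemma~\ref{lem:mix}(b) gives $s^+\ge m_0(5H)P_+(\tau,y)/2$ on the grid cube containing $y$. By \eqref{eq:good}, $\log P_+(\cdot,y)$ then increases at rate at least $c_H/(h\log^d(1/h))$, with $c_H>0$. It does so for time at least $(\tau_2-\tau_1)/2$. This contradicts the polynomial bound on $P_+$ and proves \eqref{eq:height}. Note that $r$ does not depend on $H$.

\emph{Step 2: a strong prediction erodes slowly.} Put $v=r/(2\bar\tau)$ and $B_\tau=B(x,r-v(\tau-\tau_2))$ for $\tau\in[\tau_2,\bar\tau]$. Suppose that there is a first time $\tau_*$ at which $w(\tau_*,y)\le H/(2\gamma_2)$ for some $y\in B_{\tau_*}$.

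At each time $\tau\in[\tau_2,\tau_*)$, the function $s^-$ vanishes on $B_\tau$, and hence within distance $v(\tau_*-\tau)$ of $y$. Elsewhere $s^-\le2/\gamma_2$, by (H1) and (H2). By Lemma~\ref{lem:sample} and (H3),
\[
P_-(\tau_*,y)-P_-(\tau_2,y)\le e^{-c/h^2}+\frac{2C}{h\gamma_2}\int_{\tau_2}^{\tau_*}e^{-v(\tau_*-\tau)/h}\,d\tau
\le e^{-c/h^2}+\frac{2C}{v\gamma_2}.
\]
Take $H\ge\max\{4,8C/v\}$. The right side is then less than $H/(2\gamma_2)$. Since $P_+$ is nondecreasing, this contradicts \eqref{eq:height}.

Therefore $\gamma w\ge H/4\ge1$ on $[\tau_2,\bar\tau]\times B(x,r/2)$. In particular $s^-=0$ there. So on $B(x,r/4)$, the function $P_-$ increases by at most $e^{-c/h^2}$ after time $\tau_2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:meta}}

\begin{proof}
\emph{Step 1: the form of the flow.} Define
\[
s=\omega\tanh w\,\sech^2w,\qquad
\psi_i(z)=\gamma^3r_i\sech^2w(x_i)\,\omega(z)\sech^4w(z)\in[0,\gamma^3r_i].
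\]
Equations \eqref{eq:flow} and \eqref{eq:u} give
\begin{equation}\label{eq:split}
\dot w(x)=Z\gamma\Lambda\int k(x,z)s(z)\,\mu(dz)+\sum_iy_i\int K(x,z)\psi_i(z)K(z,x_i)\,\mu(dz).
\end{equation}
Let $Q_\pm$ be the time integral of $\sum_{x_i\in S_\pm}\int K(\cdot,z)\psi_i(z)K(z,x_i)\mu(dz)$. In the thresholded protocol, add the initial value $\sum_{x_i\in S_\pm}K(\cdot,x_i)$. While $\gamma\Lambda>0$, the change of time \eqref{eq:clock} turns \eqref{eq:split} into \eqref{eq:system}.

Hypothesis (H2) holds whenever $\gamma\ge1/2$. Indeed, $|F|\sech^4(F/2)\le1$ gives $|s|\le1/\gamma$. The bounds on $m$ follow from $\sech^2w\le\tanh(w)/w\le1$, $|F|\le\gamma|w|$ and $|w|\le2\gamma|w|$. In the thresholded protocol, $\gamma|w|\ge2b$ implies $|F|\ge\frac12\tanh(4b)\ge b$, and $\gamma|w|\le b/2$ implies $|F|\le b/2$.

\emph{Step 2: the start.} In the thresholded protocol put $t_0=0$. Then $y_iw(t_0,x_i)=1+o(1)$.

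In the plain protocol put $t_0=1$. While $|\gamma|\le2$ we have $|u|\le5$, and Lemma~\ref{lem:sample} gives $\int K(x,z)\mu(dz)\le CZ$. It follows that on $[0,1]$,
\[
\|w\|_\infty=O(Z),\qquad \gamma=1+O(Z),\qquad \Lambda=O(Z),\qquad \psi_i=\frac{1+o(1)}{2n}.
\]
At $x=x_i$, the first term of \eqref{eq:split} is $O(Z^3)$. The $i$th source integral is at least $cZ$, and the others are exponentially small by \eqref{eq:KK}. Hence $y_iw(t,x_i)\ge cZt$ on $[0,1]$, and $\Lambda>0$ on $(0,1]$. Lemma~\ref{lem:sample} also gives $Q_{y_i}\ge c_RZ$ on $B(x_i,Rh)$ at time $t_0$, with $c_R>0$.

In both protocols $\tau_0=\tau(t_0)\le h$, and the last condition of (H3) holds. The number $v_0=\min_iy_iw(t_0,x_i)$ lies in $[cZ,2]$.

\emph{Step 3: bounds up to a stopping time.} Stop at the first $t>t_0$ at which one of the following occurs:
\begin{enumerate}[label=(\alph*)]
\item $\tau(t)=\bar\tau$;
\item $y_iw(t,x_i)=v_0/2$ for some $i$;
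\item $\gamma(t)=\frac12\max_{t'\le t}\gamma(t')$.
\end{enumerate}
Between $t_0$ and this time, $\gamma\ge1/2$ and $\Lambda\ge(v_0/4)\sum_ir_i>0$. From \eqref{eq:flow},
\begin{equation}\label{eq:gamma}
\frac{d\gamma}{d\tau}=\frac1{hZ\gamma}\int\omega\tanh^2w\,d\mu
+\frac1h\sum_i\frac{r_i\sech^2w(x_i)}\Lambda\int y_iF\omega\sech^2w\;k(\cdot,x_i)\,d\mu .
\end{equation}
Since $|F|\omega\le1$, both terms are $O(1/(hZ))$. Thus $\gamma=O(h^{-d-1})\le h^{-L}$. Moreover,
\begin{equation}\label{eq:budget}
\int_{t_0}^t\gamma\sum_ir_i\,dt'\le\frac{4\bar\tau}{hZv_0}=O(h^{-2d-1}).
\end{equation}
With \eqref{eq:KK} and $\psi_i\le\gamma^3r_i$, this proves the remaining conditions of (H3) up to the stopping time. The parameters stay bounded, so the solution exists until then. The stopping time is finite, because $|F|\le h^{-L}$ bounds $\Lambda$ below by a positive number depending on $h$.

\emph{Step 4: only (a) can occur.} If the flow stops before $\bar\tau$, extend it artificially. Freeze $\gamma$ and $Q_\pm$, and let $w$ solve $h\,\partial_\tau w=\int k(\cdot,z)s(z)\mu(dz)$ with the same formula for $s$. The extended process satisfies (H1)--(H3) on $[0,\bar\tau]$.

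At $x_i$, the travel time of class $y_i$ is zero, and that of the other class is positive by \eqref{eq:lower}. Lemma~\ref{lem:stay} therefore gives $P_{-y_i}\le e^{-c/h}$ on a fixed neighborhood of $x_i$, throughout $[0,\bar\tau]$. As $P_{y_i}$ is nondecreasing, $y_iw(\tau,x_i)\ge v_0-e^{-c/h}>v_0/2$ for $\tau\ge\tau_0$. This excludes (b).

On the same neighborhood $y_iF\ge-h^{-L}e^{-c/h}$, and outside it $k(\cdot,x_i)\le e^{-c/h^2}$. So \eqref{eq:gamma} gives $d\gamma/d\tau\ge-e^{-c/h}$, with a smaller $c$, between $\tau_0$ and the stopping time. This excludes (c).

Hence the true flow satisfies (H1)--(H3) on $[0,\bar\tau]$. After $t_0$ the labeled margins are positive, so $G\le2\sum_ir_i$. The bound on $\int G\,dt$ follows from \eqref{eq:budget}.

\emph{Step 5: conclusion.} By Lemma~\ref{lem:stay}, each point of $\mathcal K_\pm$ has a space-time neighborhood on which $\pm\gamma w\ge1$. On that neighborhood,
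\[
\pm F\ge\gamma\tanh(1/\gamma)\ge\tfrac12\tanh2>\tfrac13 .
\]
By Lemma~\ref{lem:upper}, each point of $\mathcal K_0$ has a neighborhood on which $|F|\le h^{-L}e^{-c/h}\le h$. Compactness gives \eqref{eq:main} for all small $h$ in the sequence. The sequence of bandwidths and samples was arbitrary subject to \eqref{eq:good}. So the conclusions hold on the event \eqref{eq:good} for all sufficiently small $h$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:entropy}}

\begin{proof}
Take $\gamma=1$ and $s=w\sech^2(w/2)$, multiplied by $\chi(|w|/b)$ in the thresholded version. Then (H1) is immediate. Hypothesis (H2) follows from $|w|\sech^2(w/2)\le1$ and $\sech^2(w/2)\ge m_0(|w|)$.

Put
\[
Q_\pm=\sum_{x_i\in S_\pm}\Big(\iota+\int_0^tr_i\,dt'\Big)K(\cdot,x_i),
\]
where $\iota=0$ in the plain version and $\iota=1$ in the thresholded version. With $\tau=\lambda hZt/4$, equation \eqref{eq:entropy} takes the form \eqref{eq:system}. The mass of $Q_\pm$ is at most $n+4\bar\tau/(\lambda hZ)$, which gives the upper bounds in (H3).

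The lower bound in (H3) holds at $t=0$ in the thresholded version. In the plain version, $\|w\|_\infty\le2$ on $[0,1]$, so $r_i\ge1/(n(1+e^2))$ there. The lower bound then holds at $t=1$, where $\tau\le h$. Lemmas~\ref{lem:upper} and \ref{lem:stay} now give \eqref{eq:main} with $F=w$, as in Step~5 above.
\end{proof}

\end{document}
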